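\documentclass[11pt,a4paper]{article}
\usepackage{fullpage,booktabs}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\la}{\lambda}
\newcommand{\eps}{\varepsilon}
\newcommand{\ph}{\varphi}
\DeclareMathOperator{\sgn}{sgn}

\title{MEV Sharing with Short Memory:\\ From Chaos to the Golden Ratio}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Braga et al.\ proposed to divide Maximal Extractable Value (MEV) between users and block producers through a dynamically updated extraction rate, and showed that their update rule can be chaotic at every intensity. We determine how far a different rule can improve on this in their deterministic model of a fixed market. We consider all continuous rules that read the last $k$ blocks and respond to a steady imbalance in the correct direction. For $k=1$, every rule is Li--Yorke chaotic in markets arbitrarily close to any given one. For $k=2$, some rule converges in every market, but no rule converges uniformly over markets. For $k\ge3$, the optimal worst-case distance from the target rate after $t$ blocks is $\Theta(\ph_k^{-t})$, where $\ph_k$ is the positive solution of $x^{-1}+\dots+x^{-(k-1)}=1$. In particular, $\ph_3$ is the golden ratio. The worst case is over markets whose imbalance grows at least at a fixed linear rate, with initial and target rates bounded away from $0$ and $1$; no upper bound on the tolerance densities is needed. The optimum is attained by adding a simple brake to a square-root version of the original rule. The lower bound also holds for deterministic mechanisms with unlimited memory, provided that they react to a steady imbalance within $k$ blocks.
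\end{abstract}

\section{Introduction}
Maximal Extractable Value (MEV) is the profit that block producers draw from their control over the content and order of blocks \cite{Daian}. It originates in the transactions of users, and a protocol that redistributes it has to keep both groups willing to take part. Braga, Chionas, Krysta, Leonardos, Piliouras and Ventre \cite{Braga} proposed that the protocol post an \emph{extraction rate} $\la\in[0,1]$, the share of MEV left to producers, and revise it by
\begin{equation}\label{eq:mev}
\la_{t+1}=\la_t+\eta\,\la_t(1-\la_t)\,\Delta(\la_t).\tag{$\lambda$-MEV}
\end{equation}
Here $\eta$ is the intensity of the updates, and $\Delta$ measures the imbalance between user and producer participation. The function $\Delta$ is decreasing, is unknown to the designer, and vanishes at the target rate $\la^*$.

Braga et al.\ prove convergence when $\eta$ is small compared with the steepness of $\Delta$. They also prove that every $\eta$ leads to Li--Yorke chaos in some market, and their simulations of three other formulas show the same picture. The guarantee that remains in steep markets is a band of width $O(\eta)$ around $\la^*$. As they observe, lowering $\eta$ makes the mechanism slow to follow a change in the market.

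The same conflict is familiar from transaction fees. EIP-1559 can be chaotic at every step size \cite{Leonardos21}, although its time averages are close to the target \cite{Leonardos23}. The stability conditions in \cite{Ferreira,Zhou} tie the step size to a Lipschitz constant or to the elasticity of demand. The evidence on using history is mixed. A step size driven by a window of recent blocks damps the oscillations in simulations \cite{Reijsbergen}, and averaging past excess demands enlarges the stability region of t\^atonnement \cite{Cavalli}. On the other hand, chaos survives a class of adaptive learning rates in congestion games \cite{Vlatakis}.

\paragraph*{Our Approach: classifying rules by the history they read}
We study all update rules at once and grade them by the number $k$ of recent blocks on which they depend. We ask only that a rule be continuous and that it answer a steady imbalance by moving in the correct direction. The number $k$ then has a second meaning. Since the rule forgets everything older than $k$ blocks, it must react to a change in the market within $k$ blocks, however long it has been at rest. Bisection and vanishing step sizes, the classical ways to force convergence, have no such reaction time.

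\paragraph*{Our Results}
We address two questions:
\begin{enumerate}
\item how much history does a rule need in order to converge in every market, and
\item how fast can it approach $\la^*$ when tolerances may be arbitrarily concentrated?
\end{enumerate}
Table~\ref{tab:main} gives the answers. The chaos theorem of \cite{Braga} extends to every one-block rule, and an arbitrarily small change of any market brings chaos about (Theorem~\ref{thm:chaos}). It does not extend to two-block rules, one of which converges in all markets (Theorem~\ref{thm:two}). With three blocks, a brake makes \eqref{eq:mev} itself converge in all markets, for a range of intensities that does not depend on the market (Theorem~\ref{thm:brake}).

\begin{table}[ht]
\centering
\begin{tabular}{lll}
\toprule
Blocks read & Convergence in every market & Optimal worst-case error at time $t$\\
\midrule
$1$ & impossible (chaos) & $\Theta(1)$\\
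$2$ & possible & $\Theta(1)$\\
$3$ & possible & $\Theta(\ph_3^{-t})$, \ $\ph_3=(1+\sqrt5)/2$\\
$k\ge4$ & possible & $\Theta(\ph_k^{-t})$, \ $\ph_4\approx1.839$, \ $\ph_k\uparrow2$\\
\bottomrule
\end{tabular}
\caption{Continuous, directionally stable rules. The last column is the distance from $\la^*$ over $\mu$-regular markets and initial rates in $[\mu,1-\mu]$ (Definition~\ref{def:regular}).}
\label{tab:main}
\end{table}

Our main result is the last column. With the imbalance replaced by its signed square root, the braked rule has worst-case error $O(\ph_k^{-t})$ (Theorem~\ref{thm:upper}). No deterministic mechanism that reacts within $k$ blocks does better by more than a constant factor, even if it remembers the whole past, is discontinuous, and observes the two sides of the market separately (Theorem~\ref{thm:lower}). This gives an exact form to the trade-off between stability and responsiveness noted in \cite{Braga}. We also show that no differentiable rule, for any $k$, has a geometrically decaying worst-case error (Theorem~\ref{thm:smooth}).

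\paragraph*{Technical overview and related techniques}
Suppose that a small group of users share almost the same tolerance. A block then reveals only whether the rate is above or below that tolerance. Near $\la^*$, $k$ equal answers in a row look like a change in the market, so a responsive mechanism must jump away. A mechanism that has settled can therefore see only words without $k$ equal consecutive letters, and there are $O(\ph_k^t)$ such words of length $t$. The brake meets this bound by splitting the interval around $\la^*$ more and more unevenly as a run of equal answers grows. Just before the far endpoint leaves its memory, it is allowed to post that endpoint again.

Several ingredients are classical. The count of words is that of run-length-limited codes \cite{Shannon,Kautz}. Shortening the step after a change of sign goes back to Kesten \cite{Kesten}, and keeping iterates inside a bracket is standard in root finding \cite{Brent}. The golden ratio also governs the search for the maximum of a unimodal function \cite{Kiefer}, but there it holds without any limit on memory or reaction time. The closest impossibility theorem is Saari's \cite{Saari}: iterative price mechanisms that use a finite amount of information fail in some two-good economy. His economies need not have monotone excess demand, and the linearization in Theorem~\ref{thm:smooth} is in the spirit of his work. To our knowledge, the thresholds and rates in Table~\ref{tab:main} are new.

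\paragraph*{Outline}
Section~\ref{sec:model} defines markets and rules. Section~\ref{sec:evolution} settles when convergence is possible, and Section~\ref{sec:performance} determines its optimal speed. Section~\ref{sec:robust} treats variations of the model. Sections~\ref{sec:discussion} and~\ref{sec:conclusion} discuss design consequences and open questions.

\section{Model}\label{sec:model}
We use the deterministic model of \cite{Braga}, with constant MEV per block. Fix a target participation ratio $w>0$. A \emph{market} is a pair $F,G$ of tolerance distributions on $[0,1]$. Both are continuous and strictly increasing, vanish at $0$, and are differentiable on $(0,1)$, with densities $f,g$. At rate $\la$, a fraction $\bar F(\la)=1-F(\la)$ of the users and a fraction $G(\la)$ of the producers take part. The imbalance
\[\Delta(\la)=\bar F(\la)-wG(\la)\]
decreases strictly from $1$ to $-w$ and has a unique zero $\la^*\in(0,1)$.

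A \emph{record} is a triple $z=(\la,u,v)\in[0,1]^3$, and its imbalance is $\delta(z)=u-wv$. Block $t$ produces the record $z_t=(\la_t,\bar F(\la_t),G(\la_t))$.

\begin{definition}[$k$-block rule]\label{def:rule}
A \emph{$k$-block rule} is a continuous map $H:([0,1]^3)^k\to[0,1]$ that is \emph{directionally stable}:
\[\sgn\big(H(z,\dots,z)-\la\big)=\sgn\delta(z)\qquad\text{for every $z=(\la,u,v)$ with $0<\la<1$}.\]
A run starts from arbitrary rates $\la_0,\dots,\la_{k-1}\in(0,1)$ and continues by $\la_{t+1}=H(z_t,\dots,z_{t-k+1})$ for $t\ge k-1$.
\end{definition}

The rule \eqref{eq:mev} and its three variants in \cite[Section 5.1]{Braga}, projected onto $[0,1]$, are one-block rules. Our lower bound covers a larger class.

\begin{definition}[Responsive mechanism]\label{def:responsive}
A \emph{mechanism} chooses each rate as an arbitrary deterministic function of all earlier records. It is \emph{$k$-responsive} if every record $z=(\la,u,v)$ with $0<\la<1$ and $\delta(z)\ne0$ admits a $\xi>0$ with the following property: whenever the last $k$ records are all within $\xi$ of $z$ in the maximum norm, the next rate differs from $\la$ by more than $\xi$.
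\end{definition}

By continuity, a $k$-block rule with fixed initial rates is a $k$-responsive mechanism. To compare speeds, we exclude markets that are almost flat or whose target is almost at the boundary.

\begin{definition}[Worst-case error]\label{def:regular}
Fix $0<\mu<\min\{1,w\}/(1+w)$. A market is \emph{$\mu$-regular} if $\la^*\in[\mu,1-\mu]$ and $|\Delta(\la)|\ge\mu|\la-\la^*|$ for all $\la$. The \emph{worst-case error} $E_t$ of a mechanism is the supremum of $|\la_\tau-\la^*|$ over all $\tau\ge t$ and all $\mu$-regular markets. For a $k$-block rule, the supremum also ranges over initial rates in $[\mu,1-\mu]$.
\end{definition}

Every market with $\Delta'(\la^*)\neq0$, such as a pair of Beta distributions, is $\mu$-regular for some $\mu$. Regularity places no upper bound on $f$ or $g$.

We write $[x]_+=\max\{x,0\}$ and, along a run,
\[\delta_t=\delta(z_t),\qquad\sigma_t=\sgn\delta_t,\qquad e_t=|\la_t-\la^*|,\qquad s_t=|\la_{t+1}-\la_t|.\]
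Step $t$ is the move from $\la_t$ to $\la_{t+1}$. It is a \emph{crossing} if $\delta_t\delta_{t+1}\le0$. For $k\ge2$, let $\ph_k$ be the positive solution of
\begin{equation}\label{eq:phi}
\sum_{i=1}^{k-1}\ph_k^{-i}=1,
\end{equation}
and put $\ph_1=1$. Thus $\ph_2=1$, $\ph_3$ is the golden ratio, and $\ph_k$ increases to $2$.

\section{Evolution of the Extraction Rates under Short Memory}\label{sec:evolution}

\subsection{One block}
We first show that no change of formula removes the chaos found in \cite[Theorem 4]{Braga}. We use the theorem of Li and Yorke \cite{LiYorke}: a continuous self-map of a compact interval with a point of least period three has periodic points of all periods and an uncountable scrambled set. Such a map is called Li--Yorke chaotic.

\begin{theorem}[Chaos for every one-block rule]\label{thm:chaos}
Let $H$ be a one-block rule, let $(F_0,G_0)$ be a market, and let $U\subset(0,1)$ be an open interval containing its target rate. Then $H$ is Li--Yorke chaotic in some market that agrees with $(F_0,G_0)$ outside $U$.
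\end{theorem}

\begin{proof}
Let $x_0$ be the target rate of $(F_0,G_0)$, and put $A(x,y)=H(x,\bar F_0(y),G_0(y))$. The function $A$ is continuous, and for $x\in U$ the difference $A(x,y)-x$ has the sign of $x_0-y$.

Fix $\bar y\in U$ with $\bar y>x_0$. Since $A(x_0,\bar y)<x_0$, there is an $r>0$ such that $[x_0,x_0+2r]\subset U$ and $A(x,\bar y)<x_0$ on this interval. Choose $y_0<x_0$ in $U$ so close to $x_0$ that $x_1:=A(x_0,y_0)$ lies in $(x_0,x_0+r)$. Then choose $y_1\in(y_0,x_0)$ so close to $x_0$ that $x_2:=A(x_1,y_1)$ lies in $(x_1,x_1+r)$. Now
\[A(x_2,x_0)=x_2>x_0>A(x_2,\bar y),\]
so $A(x_2,y_2)=x_0$ for some $y_2\in(x_0,\bar y)$.

We have $x_0<x_1<x_2$ and $y_0<y_1<y_2$, all in $U$. Hence there is a smooth increasing diffeomorphism $\chi$ of $[0,1]$ that is the identity outside $U$ and satisfies $\chi(x_i)=y_i$. In the market $(F_0\circ\chi,G_0\circ\chi)$, the dynamics are $x\mapsto A(x,\chi(x))$, and $x_0,x_1,x_2$ is an orbit of period three.
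\end{proof}

\subsection{Two blocks}
A second block lets the rule return to the previous rate when the current one is worse. Continuity makes this delicate. A rule that always returns when the current rate is strictly worse also returns in a tie, and then it has an orbit of period two. We avoid this by scoring rates so that every move towards $\la^*$ gains a definite amount, whatever the market. Near a tie, a partial return is then safe.

For a record $z=(\la,u,v)$, let
\[p(z)=\eta(1-\la)[\delta(z)]_+-\eta\la[-\delta(z)]_+,\]
and call $P_t=|p(z_t)|$ the score of block $t$. If $P_t=0$, the rule keeps the rate. Otherwise it sets $\la_{t+1}=\la_t+\sigma_ts_t$, where
\begin{equation}\label{eq:two}
\begin{gathered}
d_t=[\sigma_t(\la_{t-1}-\la_t)]_+,\qquad
b_t=\min\Big\{d_t,\ \max\Big\{\frac{d_t}2,\ 2\Big(1-\frac{P_{t-1}}{P_t}\Big)\Big\}\Big\},\\
s_t=\min\big\{P_t,\ b_t+[\sigma_tp(z_{t-1})]_+\big\}.
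\end{gathered}
\end{equation}

\begin{theorem}[Convergence with two blocks]\label{thm:two}
For $0<\eta<1/\max\{1,w\}$, the update \eqref{eq:two} is a two-block rule. In every market and from all initial rates in $(0,1)$, its run stays in $(0,1)$ and converges to $\la^*$.
\end{theorem}

\begin{proof}
The update is continuous where $P_t>0$. Since $0\le s_t\le P_t$, it is also continuous where $P_t=0$, and it preserves both $[0,1]$ and $(0,1)$. On two equal records it moves by $p(z_t)$, so it is directionally stable.

Fix a market, and let $P(\la)$ be the score of the rate $\la$. It is continuous on $[0,1]$ and vanishes only at $\la^*$. The monotonicity of $\Delta$ and the factors $1-\la$ and $\la$ in $p$ give
\begin{equation}\label{eq:tilt}
P(y)\le(1-|x-y|)\,P(x)\qquad\text{whenever $y$ lies between $x$ and $\la^*$}.
\end{equation}
If $\la_t=\la^*$ for some $t\ge1$, the run stays there, so assume that this never happens. Each $t\ge2$ falls into one of three cases.
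\begin{enumerate}[label=(\Alph*)]
\item Step $t-1$ is not a crossing. Then $d_t=0$, $P_t\le P_{t-1}$ and $s_t=P_t$.
\item Step $t-1$ is a crossing and $P_t\le P_{t-1}$. Then $d_t=s_{t-1}\ge e_t$ and $s_t=\min\{P_t,d_t/2\}$.
\item Step $t-1$ is a crossing and $P_t>P_{t-1}$. Then $e_t\le d_t=s_{t-1}\le P_{t-1}<P_t$, so $s_t=b_t\in[d_t/2,d_t]$.
\end{enumerate}
Put $V_t=\min\{P_{t-1},P_t\}$. In all three cases,
\begin{equation}\label{eq:steps}
\min\{P_t,e_t/2\}\le s_t\le V_t.
\end{equation}
We claim that $V_{t+1}\le V_t$, and that $V_{t+1}\le(1-s_t/2)V_t$ if step $t$ is not a crossing. In cases (A) and (B) we have $V_t=P_t$, and the claim follows from \eqref{eq:tilt}. In case (C) we have $V_t=P_{t-1}$. If step $t$ is a crossing, then $\la_{t+1}$ lies between $\la_{t-1}$ and $\la^*$, so $P_{t+1}\le P_{t-1}$. If it is not, then $s_t=b_t<d_t$, and the definition of $b_t$ gives $(1-s_t/2)P_t\le P_{t-1}$. By \eqref{eq:tilt},
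\[P_{t+1}\le(1-s_t)P_t\le(1-s_t/2)^2P_t\le(1-s_t/2)P_{t-1}.\]
This proves the claim. It also shows that $P_{t+1}<P_t$ in case (C), so case (C) never occurs twice in a row.

Suppose that $V_t$ has a positive limit. Then $P_t$ and $e_t$ are bounded away from $0$, and by \eqref{eq:steps} so is $s_t$. By the claim, all but finitely many steps are crossings, so eventually only cases (B) and (C) occur. In both we have $s_t\le s_{t-1}$, and in case (B), which occurs at least every second time, $s_t\le s_{t-1}/2$. Thus $s_t\to0$, a contradiction.

Hence $V_t\to0$. This gives $\min\{e_{t-1},e_t\}\to0$ and, by \eqref{eq:steps}, $s_t\to0$. Together these imply $e_t\to0$.
\end{proof}

\subsection{Three or more blocks}\label{sub:brake}
Fix $k\ge3$, write $\ph=\ph_k$, and put $c_j=\big(\sum_{i=0}^{k-1-j}\ph^{-i}\big)^{-1}\in(0,1]$ for $0\le j<k$. From \eqref{eq:phi} and the identity $1/c_j-1=1/(\ph c_{j+1})$ we obtain
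\begin{equation}\label{eq:c}
c_1=1/\ph,\qquad c_{k-1}=1,\qquad c_{j+1}(1-c_j)=c_j/\ph\quad(j\le k-2).
\end{equation}
Let $q(\la)=\la(1-\la)$. Let $\psi$ be either the \emph{linear response} $\psi(\delta)=\delta$ or the \emph{square-root response} $\psi(\delta)=\sgn(\delta)\sqrt{|\delta|}$. The braked rule is
\begin{equation}\label{eq:brake}
\la_{t+1}=\la_t+\sigma_t\min_{0\le j<k}\Big\{c_j\,[\sigma_t(\la_{t-j}-\la_t)]_++\eta\,q(\la_t)\,[\sigma_t\psi(\delta_{t-j})]_+\Big\}.\tag{$k$-Brake}
\end{equation}
For this rule we always assume that
\begin{equation}\label{eq:eta}
0<\eta\le\frac1{4\max\{1,w\}}.
\end{equation}
The term $j=0$ is the \emph{full step} $\rho_t=\eta q(\la_t)|\psi(\delta_t)|$. For the linear response, it is the step of \eqref{eq:mev}. By \eqref{eq:eta},
\begin{equation}\label{eq:small}
s_t\le\rho_t\le q(\la_t)/4\le1/16.
\end{equation}
So the update preserves $[0,1]$ and $(0,1)$, and it is continuous, including where $\delta_t=0$. On $k$ equal records it takes the full step. It is therefore a $k$-block rule.

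For $k=3$, part (i) of the next lemma describes the rule as follows. Take the full step, subject to two limits. If the previous block had an imbalance of the opposite sign, go back at most a fraction $1/\ph\approx0.618$ of the way to its rate. If the block before that had one, do not pass its rate.

Call step $t$ \emph{free} if it is not a crossing and $s_t=\rho_t$.

\begin{lemma}[Contraction of steps]\label{lem:brake}
In every market, every run of \eqref{eq:brake} has the following properties for $t\ge2k-2$.
\begin{enumerate}[label=(\roman*)]
\item $s_t$ is the least of $\rho_t$ and the numbers $c_j|\la_{t-j}-\la_t|$ with $1\le j<k$ and $\delta_{t-j}\delta_t<0$.
\item If step $t$ is not free, then $s_{t+1}\le s_t/\ph$.
\item If step $t$ is free, then $s_{t+1}\le\frac54s_t$.
\item If step $t$ is a crossing and step $t'$ is the next crossing, then $s_{t'}\le\frac56s_t$.
\end{enumerate}
\end{lemma}

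\begin{proof}
A run that is at $\la^*$ at a time $\ge k-1$ stays there. So we may assume $\delta_t\ne0$ in (i) and $\delta_t\delta_{t+1}\neq0$ in (ii)--(iv).

(i) By symmetry, let $\delta_t>0$. Consider $\tau=t-j\ge k-1$, so that $\delta_\tau\neq0$. If $\delta_\tau<0$, then term $j$ of the minimum equals $c_j|\la_\tau-\la_t|$. If $\delta_\tau>0$, we show by induction that $\la_i\ge\la_\tau$ for $\tau\le i\le t$. An upward step preserves this inequality. At a downward step $i$, the term with index $i-\tau$ gives $s_i\le c_{i-\tau}(\la_i-\la_\tau)\le\la_i-\la_\tau$, which also preserves it. Hence $\delta_\tau\ge\delta_t$, and term $j$ is at least $\rho_t$.

(ii) If step $t$ is a crossing, then $s_{t+1}\le c_1s_t=s_t/\ph$. Otherwise $s_t<\rho_t$, so by (i) we have $s_t=c_jd$, where $d=|\la_{t-j}-\la_t|$ and $\delta_{t-j}\delta_t<0$. If $j=k-1$, then $\la_{t+1}=\la_{t-j}$ and the step would be a crossing. So $j\le k-2$, and block $t-j$ is still read at time $t+1$. Its rate is on the other side of $\la^*$ from $\la_{t+1}$, at distance $(1-c_j)d$. By \eqref{eq:c},
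\[s_{t+1}\le c_{j+1}(1-c_j)d=s_t/\ph.\]

(iii) We have $|\delta_{t+1}|\le|\delta_t|$, and \eqref{eq:small} gives $q(\la_{t+1})\le q(\la_t)+s_t\le\frac54q(\la_t)$. Hence $s_{t+1}\le\rho_{t+1}\le\frac54\rho_t=\frac54s_t$.

(iv) By symmetry, let step $t$ go upward. Then $\la_t<\la^*<\la_{t'}\le\dots\le\la_{t+1}$, and $1-\la_{t+1}\ge\frac34(1-\la_t)$ by \eqref{eq:small}. If no step between $t$ and $t'$ is free, then $s_{t'}\le s_t/\ph$ by (ii). Otherwise let $\tau$ be the first free one, so that $\rho_\tau=s_\tau\le s_t/\ph$. Since $|\delta_{t'}|\le|\delta_\tau|$ and $\la_{t'}\le\la_\tau$,
\[s_{t'}\le\rho_{t'}\le\rho_\tau\,\frac{1-\la_{t'}}{1-\la_\tau}\le\frac{s_t}{\ph}\cdot\frac{1-\la_t}{1-\la_{t+1}}\le\frac{4}{3\ph}\,s_t.\]
In both cases the claim follows from $\ph>8/5$.
\end{proof}

\begin{theorem}[Convergence of the braked rule]\label{thm:brake}
Let $k\ge3$ and assume \eqref{eq:eta}. With either response, in every market and from all initial rates in $(0,1)$, the run of \eqref{eq:brake} converges to $\la^*$. With the linear response, if $\eta q(\la^*)|\Delta'(\la^*)|>1$, then $e_t=O(\ph_k^{-t})$, with a constant that depends on the run.
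\end{theorem}

\begin{proof}
Suppose that there are infinitely many crossings. If $t<t'$ are consecutive ones, then $e_\tau\le s_t$ for $t<\tau\le t'$, so $e_\tau\to0$ by Lemma~\ref{lem:brake}(iv). Suppose that there are finitely many. Then the run eventually moves monotonically towards $\la^*$ and has a limit in $(0,1)$. By Lemma~\ref{lem:brake}(i), all late steps are free. Thus $\rho_t=s_t\to0$, and the limit is $\la^*$.

Under the additional hypothesis, $\rho_t\ge e_t$ for large $t$, so no late step is free. Lemma~\ref{lem:brake}(ii) gives $e_t\le\sum_{\tau\ge t}s_\tau=O(\ph_k^{-t})$.
\end{proof}

The derivative of the unbraked update \eqref{eq:mev} at $\la^*$ is $1-\eta q(\la^*)|\Delta'(\la^*)|$. The last statement therefore covers every market in which $\la^*$ is linearly unstable for \eqref{eq:mev}.

\section{Performance}\label{sec:performance}
Convergence in each market does not tell a designer how long to wait. We now bound the worst-case error $E_t$, first for the braked rule and then from below for all responsive mechanisms.

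\subsection{The optimal rate of convergence}
By Lemma~\ref{lem:brake}, only free steps can slow the braked rule down. The square-root response bounds their number uniformly over regular markets.

\begin{theorem}[Upper bound]\label{thm:upper}
Let $k\ge3$ and assume \eqref{eq:eta}. With the square-root response, \eqref{eq:brake} satisfies
\[E_t\le\ph_k^{-(t-t_0)}\quad\text{for all }t\ge0,\qquad\text{where }\ t_0=2k+\frac{44}{\eta\mu^{3/2}}.\]
\end{theorem}

\begin{proof}
Consider a $\mu$-regular market and initial rates in $[\mu,1-\mu]$. A downward step of the rule starts above $\la^*\ge\mu$ and, by \eqref{eq:small}, removes at most a quarter of the rate. Upward steps are symmetric. So the run stays in $[\frac34\mu,1-\frac34\mu]$, and $q(\la_t)\ge\frac38\mu$.

Let $N$ be the number of free steps at times $t\ge2k-2$. At such a step, $e_{t+1}=e_t-s_t$ and $s_t\ge\frac38\eta\mu\sqrt{\mu e_t}$. Therefore
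\[\sqrt{e_t}-\sqrt{e_{t+1}}\ge\frac{s_t}{2\sqrt{e_t}}\ge\frac3{16}\,\eta\mu^{3/2}.\]
The quantity $\sqrt{e_t}$ is at most $1$ at time $2k-2$. It can increase only at a crossing, and then by at most $\sqrt{s_t}$. By \eqref{eq:small} and Lemma~\ref{lem:brake}(iv), these increases sum to at most $\frac14\sum_{i\ge0}(5/6)^{i/2}<3$. Hence $\frac3{16}\eta\mu^{3/2}N\le4$, and $N\le22/(\eta\mu^{3/2})$.

Since $\frac54<\ph$, parts (ii) and (iii) of the lemma give $s_t\le\frac1{16}\ph^{2N}\ph^{-(t-2k+2)}$ for $t\ge2k-2$. The run converges to $\la^*$ by Theorem~\ref{thm:brake}, so
\[e_t\le\sum_{\tau\ge t}s_\tau\le\frac{\ph}{16(\ph-1)}\,\ph^{-(t-2k+2-2N)}\le\ph^{-(t-t_0)}.\]
For $t<2k-2$ the same bound holds because $e_t\le1$. The bound decreases in $t$, so it also applies to $E_t$.
\end{proof}

The next theorem shows that the base $\ph_k$ cannot be improved. Its hard markets have uniform tolerances, except for an arbitrarily small group of users.

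\begin{theorem}[Lower bound]\label{thm:lower}
Let $k\ge1$. For every $k$-responsive mechanism, and in particular for every $k$-block rule, there is a $\kappa>0$ such that $E_t\ge\kappa\,\ph_k^{-t}$ for all $t\ge0$.
\end{theorem}

\begin{proof}
\emph{The markets.} Fix any $\beta\in(0,1)$ and a smooth nondecreasing function $S$ that equals $0$ on $(-\infty,-1]$ and $1$ on $[1,\infty)$. Let $M_{\theta,\eps}$ be the market
\[F(\la)=(1-\beta)\la+\beta\,S\Big(\frac{\la-\theta}{\eps}\Big),\qquad G(\la)=\la.\]
For $\la\le\theta-\eps$ and for $\la\ge\theta+\eps$, its records are, respectively,
\[z_+(\la)=\big(\la,\ 1-(1-\beta)\la,\ \la\big)\qquad\text{and}\qquad z_-(\la)=\big(\la,\ (1-\beta)(1-\la),\ \la\big).\]
These do not depend on $\theta$ or $\eps$. At $\theta_0=1/(1+w)\in(\mu,1-\mu)$, their imbalances are $\beta\theta_0>0$ and $-\beta(1-\theta_0)<0$. We can therefore choose $r>0$ so small that $I=[\theta_0-2r,\theta_0+2r]$ has two properties:
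\begin{enumerate}[label=(\alph*)]
\item $I\subset[\mu,1-\mu]$, and $\delta(z_+(\la))>0>\delta(z_-(\la))$ for all $\la\in I$;
\item if the last $k$ records all lie in $z_+(I)$, or all lie in $z_-(I)$, then the next rate is outside $I$.
\end{enumerate}
Property (b) follows from Definition~\ref{def:responsive} applied to $z_+(\theta_0)$ and $z_-(\theta_0)$. Let $J=[\theta_0-r,\theta_0+r]$. For $\theta\in J$ and $0<\eps\le r$, property (a) places the target rate of $M_{\theta,\eps}$ in $[\theta-\eps,\theta+\eps]\subset I$. Since $|\Delta'|\ge w>\mu$, this market is $\mu$-regular.

\emph{The limiting runs.} For $\theta\in J$, define a sequence $(\la_t^\theta)$ by giving the mechanism the record $z_+(\la^\theta_t)$ when $\la^\theta_t<\theta$, and the record $z_-(\la^\theta_t)$ otherwise. Call the sign used at time $t$ the \emph{letter} at time $t$. The rate $\la_t^\theta$ is a function of the first $t$ letters alone. All these rates therefore belong to a countable set $D$ that does not depend on $\theta$.

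Let $\theta\in J\setminus D$ and fix $t$. For all small $\eps$, none of $\la_0^\theta,\dots,\la_t^\theta$ is within $\eps$ of $\theta$, so these are the rates posted in the market $M_{\theta,\eps}$. Letting $\eps\to0$ gives
\begin{equation}\label{eq:ideal}
|\la_t^\theta-\theta|\le E_t\qquad\text{for all $t\ge0$ and $\theta\in J\setminus D$}.
\end{equation}

\emph{The count.} If $E_t>r$ for all $t$, take $\kappa=r$. Otherwise fix $T$ with $E_T\le r$. Since $E_t$ is nonincreasing, \eqref{eq:ideal} gives $\la_t^\theta\in I$ for all $t\ge T$ and $\theta\in J\setminus D$. By (b), from time $T$ on there are never $k$ equal consecutive letters. For $k=1$ this is impossible, which proves the theorem in that case.

For $k\ge2$, such a word of length $n$ is determined by its first letter and by its run lengths, which form a composition of $n$ into parts of size at most $k-1$. The number $a_n$ of these compositions satisfies $a_0=1$ and $a_n=\sum_{i=1}^{k-1}a_{n-i}$ for $n\ge1$, where $a_n=0$ for $n<0$. By \eqref{eq:phi} and induction, $a_n\le\ph_k^n$. So for $t\ge T$, the rate $\la_t^\theta$ takes at most $2^{T+1}\ph_k^{t-T}$ values as $\theta$ ranges over $J\setminus D$. By \eqref{eq:ideal}, the intervals of radius $E_t$ around these values cover $J\setminus D$, which has measure $2r$. Hence
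\[E_t\ge r\,2^{-T-1}\ph_k^{-(t-T)}\qquad(t\ge T).\]
As $E_t\ge E_T$ for $t<T$, the theorem holds with $\kappa=r2^{-T-1}$.
\end{proof}

\begin{corollary}[Optimal rate]\label{cor:rate}
For $k\le2$, no $k$-block rule has $E_t\to0$. For $k\ge3$, the minimum of $\limsup_{t\to\infty}E_t^{1/t}$ equals $1/\ph_k$, both over $k$-block rules and over $k$-responsive mechanisms.
\end{corollary}

\begin{proof}
Combine Theorems~\ref{thm:upper} and~\ref{thm:lower}, and recall that $\ph_1=\ph_2=1$.
\end{proof}

So with one or two blocks, the fixed band of \cite[Lemma 2]{Braga} cannot be replaced by one that shrinks to zero uniformly over regular markets. This is consistent with Theorem~\ref{thm:two}. The two-block rule settles in each market, but for every deadline there is a market in which it is still a fixed distance from $\la^*$ at some later time.

\subsection{Total deviation from the target}
Braga et al.\ also bound the imbalance in each block, for Beta tolerances, by a multiple of $\eta$ times the largest densities near $\la^*$ \cite[Theorem 5]{Braga}. With the brake, the imbalance summed over \emph{all} blocks is finite and grows only logarithmically with the densities. The proof is in Appendix~\ref{app}.

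\begin{corollary}[Total imbalance]\label{cor:total}
In every $\mu$-regular market with $f+wg\le K$, and from initial rates in $[\mu,1-\mu]$, the rule of Theorem~\ref{thm:upper} satisfies
\[\sum_{t\ge0}|\Delta(\la_t)|\le\max\{1,w\}\,\big(t_0+1+\log_{\ph_k}K\big)+3.\]
As $K\to\infty$, every deterministic mechanism has total imbalance $\Omega(\log K)$ in some such market.
\end{corollary}

\section{Robustness of the Bounds}\label{sec:robust}

\subsection{Differentiable update rules}
The usual ways to add history to an update rule are momentum, moving averages and proportional--integral--derivative control. Unlike \eqref{eq:brake}, they are differentiable at equilibrium. This rules out a bound like Theorem~\ref{thm:upper} for every finite window. The proof is in Appendix~\ref{app}.

\begin{theorem}[No geometric rate for differentiable rules]\label{thm:smooth}
Let $\theta_0=1/(1+w)$, and let $z^*=(\theta_0,1-\theta_0,\theta_0)$ be the equilibrium record of the uniform market. If a $k$-block rule is differentiable at $(z^*,\dots,z^*)$, then $\limsup_{t\to\infty}E_t^{1/t}=1$.
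\end{theorem}

\subsection{Beta tolerances}
For $k$-block rules, Theorem~\ref{thm:lower} remains true if $E_t$ ranges only over $\mu$-regular pairs of Beta distributions. To see this, define $z_\pm$, $I$, $J$, $D$ and the limiting runs with $\beta=1$. Replace $M_{\theta,\eps}$ by the market $F=\mathrm{Beta}(n\theta,n(1-\theta))$, $G=\mathrm{Beta}(1,1)$. As $n\to\infty$, $F$ tends to the unit step at $\theta$, uniformly outside each neighborhood of $\theta$. So the target rate tends to $\theta$, and the market is $\mu$-regular for large $n$. For $\theta\in J\setminus D$, the continuity of the rule and induction on $t$ show that the rate at time $t$ tends to $\la_t^\theta$. This gives \eqref{eq:ideal}, and the count is unchanged.

\subsection{MEV-burn}
In \cite[Section 5.2]{Braga}, producers receive only a share $\nu_t\le\la_t$, and the difference is burned. One might hope that a temporary burn, chosen dynamically, speeds up the search for $\la^*$. It does not improve the worst-case rate. Let the mechanism post pairs $(\la_t,\nu_t)$ and observe $\bar F(\la_t)$ and $G(\nu_t)$. Read Definition~\ref{def:responsive} with the pair in place of the rate, and measure the error by $\max\{|\la_t-\la^*|,|\nu_t-\la^*|\}$. In the markets $M_{\theta,\eps}$ we have $G(\nu)=\nu$, so each record of a limiting run is still determined by the posted pair and one letter. The proof of Theorem~\ref{thm:lower} then applies, with $I\times I$ in place of $I$ in property (b) and in the count.

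\subsection{Regime changes}
Inequality \eqref{eq:small} holds for arbitrary records. The braked rate therefore stays in $(0,1)$ however the market varies, and the brake never lengthens or reverses a step. If the last $k$ imbalances all have the same sign and size at least $\delta>0$, the step is at least $\eta q(\la_t)\psi(\delta)$, regardless of earlier history. Finally, if the market changes and then stays fixed, the first $k$ rates posted in the new market serve as initial rates. Theorem~\ref{thm:brake} then applies without any restart, and so does Theorem~\ref{thm:upper} when its regularity hypotheses hold for the new market and these rates.

\section{Discussion}\label{sec:discussion}
\paragraph*{Choosing the window}
Bisection gains one bit of $\la^*$ per block, but it is not $k$-responsive for any $k$. By Corollary~\ref{cor:rate}, a reaction time of $k$ blocks reduces the worst-case gain to exactly $\log_2\ph_k$ bits per block. This is zero for $k\le2$, about $0.69$ for $k=3$ and about $0.95$ for $k=5$. Once the reaction time is fixed, storing older blocks does not improve the rate.

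\paragraph*{Scope of the guarantees}
In the lower bound, the hard market may depend on $t$. The bound limits what a designer can promise without knowing how concentrated the tolerances are, and it does not exclude faster convergence in one fixed smooth market. Like the theorems of \cite{Braga}, our convergence results assume exact participation levels, constant MEV and non-strategic agents. We make no convergence claim under sampling noise or continual drift.

\section{Conclusion}\label{sec:conclusion}
Among continuous, directionally stable rules, chaos in dynamic MEV sharing cannot be avoided with one block of history and can be avoided with two. Uniform guarantees over regular markets begin with three blocks, and their optimal rate is $\ph_k^{-t}$. Two questions remain open. The first is how the optimal settling time of two-block rules grows with the density bound $K$. The second is whether a continuous rule that reads one block, but controls both the extraction rate and the burn, can converge to $\la^*$ with vanishing burn in every market.

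\appendix
\section{Omitted Proofs}\label{app}

\begin{proof}[Proof of Corollary~\ref{cor:total}]
Let $T=\lceil t_0+\log_{\ph_k}K\rceil$. Each of the first $T$ terms is at most $\max\{1,w\}$. For $t\ge T$, Theorem~\ref{thm:upper} gives $|\Delta(\la_t)|\le Ke_t\le\ph_k^{-(t-T)}$, and these terms sum to less than $3$.

For the lower bound, use the markets and limiting runs from the proof of Theorem~\ref{thm:lower}, with $\beta=1/2$ and with $r$ chosen to satisfy property (a) only. Fix $n\geq1$ and put $\eps=r2^{-n}$. The first $n$ rates of all limiting runs take fewer than $2^n$ values in total. Their $\eps$-neighborhoods have total length less than $2r$, so some $\theta\in J$ is farther than $\eps$ from all of them. In the market $M_{\theta,\eps}$, the first $n$ rates thus avoid $[\theta-\eps,\theta+\eps]$. By the monotonicity of $\Delta$, each has an imbalance of size at least
\[\min_{\la\in I}\ \min\{\delta(z_+(\la)),\,-\delta(z_-(\la))\}>0,\]
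which does not depend on $n$. This market has $f+wg=O(2^n)$, so we may take $n=\log_2K-O(1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:smooth}]
Since $E_t\le1$, it suffices to rule out $E_t\le C\gamma^t$ with $\gamma<1$. Suppose that such a bound holds.

Take $G(\la)=\la$ and a smooth, strictly increasing $F$ with $F(\theta_0)=\theta_0$ and $F'(\theta_0)=L$, where $L\ge1$ is chosen below. This market has $\la^*=\theta_0$ and is $\mu$-regular, because $|\Delta'|\ge w$. Let $\Psi$ be the map that advances the vector of the last $k$ deviations $\la_{t-j}-\theta_0$ by one block. It is continuous, fixes the origin and is differentiable there. Its Jacobian $M$ is a companion matrix with characteristic polynomial
\[x^k-\sum_{j=0}^{k-1}(\alpha_j-L\alpha_j')\,x^{k-1-j}.\]
Here $\alpha_j=\partial_\la H+\partial_vH$ and $\alpha_j'=\partial_uH$, with the derivatives taken in the record $z_{t-j}$ at $(z^*,\dots,z^*)$. These numbers do not depend on $L$.

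We can arrange that $M$ has an eigenvalue of modulus at least $1$. If some $\alpha'_j\ne0$, choose $L$ so that a coefficient exceeds $2^k$ in absolute value, which is impossible when all roots lie in the unit disc. Suppose instead that all $\alpha_j'=0$. The records $z=(x,wx,x)$ have zero imbalance, so $H(z,\dots,z)=x$ for $x$ near $\theta_0$. Differentiating at $x=\theta_0$ gives $\sum_j\alpha_j=1$, so $1$ is an eigenvalue for every $L$.

The rest is a standard cone argument. Split $\mathbb R^k=X'\oplus X''$ into the invariant subspaces of $M$ for the eigenvalues of modulus $<1$ and $\ge1$, so that $X''\ne\{0\}$. For small $\eps>0$ we have $1-2\eps>\gamma$, and there are norms with $\|Mx'\|\le(1-3\eps)\|x'\|$ on $X'$ and $\|Mx''\|\ge(1-\eps)\|x''\|$ on $X''$. Put $\|x\|=\max\{\|x'\|,\|x''\|\}$, and let $B$ be a ball around the origin on which $\|\Psi(x)-Mx\|\le\eps\|x\|$. If $x\in B$ and $\|x'\|\le\|x''\|$, then
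\[\|\Psi(x)'\|\le(1-2\eps)\|x\|\le\|\Psi(x)''\|.\]
Since $E_t\to0$, there is a time after which all runs with initial rates in $[\mu,1-\mu]$ remain in $B$. By continuity, a run that starts close enough to the origin is in $B$ before that time as well. Start such a run at a nonzero $x\in X''$. By induction, $\|\Psi^t(x)\|\ge(1-2\eps)^t\|x\|$ for all $t$. This contradicts $E_t\le C\gamma^t$.
\end{proof}

\end{document}
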